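# Accuracy of the Variational Bayes Test of Homogeneity for Normal Mixtures: Two Further Phase Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variational Bayes test of homogeneity for a normal mixture takes its threshold from a $\chi^2$ limit, but the accuracy of that limit has remained unknown. We determine it for every Dirichlet hyperparameter $\phi\neq1$ and every prior variance $\sigma^2$ of the component mean. The error of the level has two phase transitions that the limit distribution does not show. For $\phi\ge3$ it has an explicit $1/n$ term, which a correction of the threshold removes. For $1-\sigma^{-2}<\phi<3$ the test rejects too often, and the excess is asymptotic to an explicit constant times
$$n^{-|\phi-1|/2}(\log n)^{-1/(2\sigma^2)}(\log\log n)^{-(\phi+\sigma^{-2})/2}.$$
For $\phi\le1-\sigma^{-2}$ the exponent of $n$ depends on $\sigma$ and is determined by the detection boundary of sparse mixtures. The $1/n$ term agrees with previously published simulations.

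## 1 Introduction

Normal mixtures are a standard description of data that come from several populations, and the first question in using them is whether one population is enough [1]. This question is hard because the null hypothesis is a singular set of the parameter space. The likelihood ratio even diverges when the means are unbounded [2, 3]. One remedy is to penalize small mixing ratios, as in the modified likelihood ratio test [4].

Variational Bayes produces such a penalty automatically. Watanabe and Watanabe [5] bounded the variational free energy on the order $\log n$ and found a phase transition in the Dirichlet hyperparameter $\phi$. Wang and Yang [6] obtained matching bounds. Kariya and Watanabe [7] computed the constant order term for a two-component model with $\phi>1$ and built on it a $\chi^2$ test of homogeneity, the VB test. Recently, Pham, Le and Ho [8] derived weak limits below, at and above the critical point for general exponential family mixtures on compact parameter spaces.

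These results identify limits, and to our knowledge none gives a rate of convergence for the null distribution. The rate matters for the choice of $\phi$. The limit theorem in [7] allows any $\phi>1$, but the experiment there uses $\phi=20$, and at $n=100$ it finds a rejection rate of 7.5% for a nominal level of 10%. How large must $\phi$ be for the VB test to be as accurate as a test in a regular model, and what goes wrong when it is smaller?

In this paper, we show that the answer is $\phi\geq 3$. More precisely, at all nominal levels but at most one, the error of the level is $n^{-\kappa+o(1)}$ in absolute value, where

$$
\kappa=\begin{cases}
\dfrac{1-\phi}{1+\sigma^2(1-\phi)} & (0<\phi\le 1-\sigma^{-2}),\\[2mm]
|\phi-1|/2 & (1-\sigma^{-2}<\phi<3,\ \phi\ne1),\\[1mm]
1 & (\phi\ge3).
\end{cases}
$$

In the last two phases we find the leading term with its constant. The $1/n$ term is of the kind known for regular likelihood ratios [9]. The slower terms come from rare samples in which the free energy is minimized by a small cluster far from the origin. We study them by upcrossings, following an idea of Davies [10], and by a change of measure at the detection boundary of Ingster [11] and Donoho and Jin [12].

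## 2 Variational Bayes test

In this section, we define the test and its rejection rate. The model and the prior are those of [7]:
$$
(1-a)\mathcal N(0,1)+a\,\mathcal N(b,1),\qquad a\sim\mathrm{Beta}(\phi,\phi),\quad b\sim\mathcal N(0,\sigma^2).
$$
The symbols $\mathbb P,\mathbb E$ refer to the null hypothesis, under which $X_1,\dots,X_n$ are i.i.d. $\mathcal N(0,1)$. The symbols $\mathbb P_w,\mathbb E_w$ refer to the parameter $w=(a,b)$. We fix $\phi\ne1$ and $\sigma>0$, and put
$$
L=\log n,\qquad \nu=\phi-1,\qquad \tau=\sigma^{-2},\qquad \xi=\sqrt n\,\bar X .
$$
We write $\tilde O(x)$ for a quantity bounded by $L^cx$ with a constant $c$. The constants $c,C$ may change from line to line.

Let $y_i\in[0,1]$ be the responsibility of the second component for $X_i$, and let $m=\sum_i y_i$ and $\alpha=m/n$. The variational free energy minus the free energy of the null hypothesis is [7]
$$
V_n=\min_{y}\Big\{\sum_i\mathrm{kl}(y_i\|\alpha)-\frac{(\sum_iX_iy_i)^2}{2(m+\tau)}+U_n(m)\Big\}.\tag{1}
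$$
Here $\mathrm{kl}$ is the Kullback–Leibler divergence between Bernoulli laws, and
$$
U_n(m)=m\log\alpha+(n-m)\log(1-\alpha)-\log\frac{B(m+\phi,n-m+\phi)}{B(\phi,\phi)}+\frac12\log(1+\sigma^2m).
$$
Define
$$
C_0=\log\frac{\sigma B(\phi,\phi)}{\sqrt{2\pi}},\qquad U(\alpha)=C_0-\nu\log\alpha-(\phi-\tfrac12)\log(1-\alpha),
$$
$$
g(m)=m\log m-m-\log\Gamma(m+\phi)+\tfrac12\log(1+\sigma^2m).
$$
Stirling's formula gives, uniformly in the indicated ranges,
$$
U_n(m)=\phi L-\nu\log(1+m)+(\phi-\tfrac12)\log\frac{n}{1+n-m}+O(1)\qquad(0\le m\le n),\tag{2}
$$
$$
U_n(m)=\phi L+\log B(\phi,\phi)+g(m)+o(1)\qquad(0\le m\le n^{1/4}),\tag{3}
$$
$$
U_n(m)=L+U(\alpha)+o(1)\qquad(m\to\infty,\ n-m\to\infty).\tag{4}
$$
For $\alpha$ in a compact subset of $(0,1)$, the remainder in (4) is $q(\alpha)/(2n)+O(n^{-2})$, where
$$
q(\alpha)=B_2(2\phi)-\frac{B_2(\phi)}{\alpha(1-\alpha)}+\frac\tau\alpha,\qquad B_2(x)=x^2-x+\tfrac16 .
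$$

Fix $t>0$. Let $R(t)=\mathbb P(\chi_1^2>t)$ be the nominal level and let $f=-R'$. The VB test rejects when $V_n<c_n(t)$, where
$$
c_n(t)=\begin{cases}L+U(\alpha_0)-t/2,\qquad \alpha_0=\dfrac{\phi-1}{2\phi-3/2}&(\phi>1),\\[2mm]
\displaystyle\min_{0\le m\le n^{1/4}}\Big\{U_n(m)-\frac{\sigma^2m^2t}{2n}\Big\}&(\phi<1).\end{cases}
$$
For $\phi>1$ this is the test of [7], and $\alpha_0$ minimizes $U$. (We have corrected two misprints in Theorem 3 of [7]: a missing factor $\log(2\phi-3/2)$ and the sign of $\log B(\phi,\phi)$.) For $\phi<1$ no threshold is given in [7]. We shall see that the one above is asymptotically correct.

If $\phi<1$, then $g'(0+)=-\infty$ and $g(\infty)=\infty$. By (3), the minimizers defining $c_n(t)$ therefore lie in a fixed compact subset of $(0,\infty)$ for large $n$, even when $t=\tilde O(1)$. In both phases,
$$
c_n(t)=\min(\phi,1)L+c_\infty+o(1),\qquad
c_\infty=\begin{cases}U(\alpha_0)-t/2&(\phi>1),\\ \log B(\phi,\phi)+\min g&(\phi<1).\end{cases}
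$$
Our object is the rejection rate $R_n(t)=\mathbb P(V_n<c_n(t))$. All estimates below are locally uniform in $t>0$.

## 3 Variational free energy as a penalized likelihood

In this section, we split the rejection rate into two parts. Put
$$
r_b(x)=e^{bx-b^2/2},\qquad u(x)=a\{r_b(x)-1\},\qquad \ell(a,b)=\sum_i\log\{1+u(X_i)\},
$$
$$
\Lambda(m,b)=\max_{\sum y_i=m}\sum_i\{y_i\log r_b(X_i)-\mathrm{kl}(y_i\|\alpha)\},\qquad
Q(m,b)=U_n(m)+\frac{\tau b^2}2-\min(\phi,1)L .
$$
Writing the quadratic term of (1) as a maximum over $b$ gives
$$
V_n=\min(\phi,1)L-\max_{m,b}\{\Lambda(m,b)-Q(m,b)\}.\tag{5}
$$
We have $\max_y\{y\log r-\mathrm{kl}(y\|a)\}=\log(1-a+ar)$ and $\sum_i\mathrm{kl}(y_i\|a)=\sum_i\mathrm{kl}(y_i\|\alpha)+n\,\mathrm{kl}(\alpha\|a)$. Hence
$$
\Lambda(m,b)\le\ell(\alpha,b),\qquad \Lambda(m(a,b),b)\ge\ell(a,b),\quad\text{where } m(a,b)=\sum_i\frac{ar_b(X_i)}{1+u(X_i)}.\tag{6}
$$
Let $e_i=X_i-\bar X$ and $k_\alpha(x)=\log(1-\alpha+\alpha e^x)-\alpha x$. Lagrange duality gives
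$$
\Lambda(m,b)=m\Big(b\bar X-\frac{b^2}2\Big)+\min_\lambda\sum_ik_\alpha(\lambda+be_i),\tag{7}
$$
and the minimizer satisfies $|\lambda|\le|b|\max_i|e_i|$.

We also use
$$
S(b)=\frac1{\sqrt n}\sum_i\{r_b(X_i)-1\},\qquad v(b)=e^{b^2}-1,\qquad D(a,b)=n\,\mathbb E(\sqrt{1+u}-1)^2 .
$$
The Hellinger distance dominates the total variation distance up to a constant, and $(\sqrt{1+u}-1)^2\le\min(|u|,u^2)$. Therefore, for $1\le s\le2$,
$$
c\,na^2\min(b^2,1)\le D(a,b)\le n\,\mathbb E|u|^s\le Cna^se^{s(s-1)b^2/2}.\tag{8}
$$

We call an event *negligible* if its probability is $O(n^{-\phi-2})$. The lemmas are proved in the appendix.

**Lemma 1.** Let $M$ be a sufficiently large constant multiple of $\sqrt L$. There are constants $\epsilon_0,C_D>0$ and an event $\Omega_n$ with negligible complement on which the following hold.

1. $\max_i|X_i|\le M$, and $\sum_i(X_i^j-\mathbb EX_1^j)=\tilde O(\sqrt n)$ for $j\le4$.
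2. Uniformly for $b^2\le\epsilon_0L$, the functions $S,S',S''$ are $\tilde O(e^{b^2/2})$, and $\sum_i\{r_b(X_i)-1\}^2=nv(b)+O(n^{3/4})$.
3. If $|b|\le2M$ and $\ell(a,b)\ge-L$, then $D(a,b)\le C_DL$.

**Lemma 2.** Let $\mathcal S\subset[0,\frac12]\times\mathbb R$ be a deterministic set and $x\ge1$ a deterministic function on it. Uniformly in $\mathcal S$ and $x$,
$$
\mathbb P(\ell\ge x\text{ somewhere on }\mathcal S)\le\tilde O(1)\sup_{\mathcal S\cap\{D\le C_DL\}}e^{-x}D+O(n^{-\phi-2}).
$$

Fix a small $\delta>0$, and call $\mathcal B=\{(m,b):Q\le\delta L\}$ the *bulk*. Let $V_n^\circ$ be (5) with the maximum restricted to $\mathcal B$. Then
$$
R_n(t)=R_n^\circ(t)+\pi_n(t),\qquad R_n^\circ=\mathbb P(V_n^\circ<c_n),\qquad \pi_n=\mathbb P(V_n<c_n\le V_n^\circ).\tag{9}
$$

We say that $(m,b)$ *rejects* if $\Lambda-Q>\min(\phi,1)L-c_n(t)$. The right side equals $-c_\infty+o(1)$. By (2), $\min Q=O(1)$, and $\Lambda(m,0)=0$. Thus there is a constant $C_1$ such that every rejecting point, and every maximizer over $\mathcal B$, satisfies $\Lambda-Q\ge-C_1$. We call points with this property *admissible*.

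On $\Omega_n$ we have $\ell\le0$ for $|b|>2M$, so admissible points have $|b|\le2M$. By Lemma 1, (6) and (8), they also satisfy
$$
\alpha\min(|b|,1)\le C\sqrt{L/n}.\tag{10}
$$
Suppose in addition that $|b|\le1/L$. Put $a=\alpha$ and $\theta=\sqrt n\,\alpha b=O(\sqrt L)$. Lemma 1 gives
$$
\sum_i u(X_i)=\theta\xi+\tilde O(|b|),\qquad \sum_i u(X_i)^2=\theta^2+\tilde O(|b|+n^{-1/2}),\qquad \max_i|u(X_i)|=\tilde O(n^{-1/2}).
$$
Expanding the logarithm, we find a constant $c_1$ such that, on $\Omega_n$,
$$
\Lambda(m,b)\le\xi^2/2+o(1)\qquad\text{at all admissible points with }|b|\le L^{-c_1}.\tag{11}
$$

## 4 Asymptotic form of the rejection rate in the bulk

In this section, we evaluate $R_n^\circ$. For $\phi>1$, define
$$
\rho=\frac{1-\alpha_0}{\alpha_0}=\frac{\phi-1/2}{\phi-1},\qquad \omega=\frac{\rho(1+\rho)^2}{4\phi-3},
$$
$$
\beta(t)=\omega t^2+\Big\{\frac{\rho^2}2-\rho-\tau(1+\rho)^2\Big\}t-q(\alpha_0).
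$$
Explicitly, $q(\alpha_0)=2\phi-\frac12-\frac{B_2(\phi)}{2(\phi-1)(2\phi-1)}+\tau(1+\rho)$.

**Theorem 1.** Let $\phi\ne1$. There is a sequence $d_n=\tilde O(n^{-1/2})$ such that, on $\Omega_n$,
$$
\xi^2>t+d_n\ \Longrightarrow\ V_n^\circ<c_n(t)\ \Longrightarrow\ \xi^2>t-d_n .
$$
In particular, $R_n^\circ(t)=R(t)+\tilde O(n^{-1/2})$. If $\phi>1$, then
$$
R_n^\circ(t)=R(t)+\frac{f(t)\beta(t)}n+\tilde O(n^{-3/2}).
$$

*Proof.* We work on $\Omega_n$.

*The case $\phi>1$.* Let $\mu_j=n^{-1}\sum_ie_i^j$, $\eta=\sqrt n(\mu_2-1)$ and $\zeta=\sqrt n\mu_3$. Then $\eta$, $\zeta$ and $\sqrt n(\mu_4-3)$ are $\tilde O(1)$. The derivatives of $k_\alpha$ at zero of orders two, three and four are
$$
k_2=\alpha(1-\alpha),\qquad k_3=k_2(1-2\alpha),\qquad k_4=k_2(1-6k_2).
$$
Let $\alpha$ lie in a compact subset of $(0,1)$ and let $\theta=\sqrt n\,\alpha b=\tilde O(1)$. By Taylor's formula, the minimum in (7) is
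$$
n\Big\{\frac{k_2\mu_2b^2}2+\frac{k_3\mu_3b^3}6+\Big(\frac{k_4\mu_4}{24}-\frac{k_3^2\mu_2^2}{8k_2}\Big)b^4\Big\}+\tilde O(n^{-3/2}).
$$
Since $k_4-k_3^2/k_2=-2k_2^2$, we obtain, with $\rho_\alpha=(1-\alpha)/\alpha$,
$$
\Lambda=\theta\xi-\frac{\theta^2}2+\frac{\rho_\alpha\eta\theta^2}{2\sqrt n}+\frac1n\Big\{\frac{\rho_\alpha(\rho_\alpha-1)\zeta\theta^3}6-\frac{\rho_\alpha^2\theta^4}4\Big\}+\tilde O(n^{-3/2}).\tag{12}
$$
In particular, $\Lambda-Q=\xi^2/2+O(1)$ at $(\alpha,\theta)=(\alpha_0,\xi)$.

In the bulk, (2) gives $\alpha\ge cn^{-\delta/\nu}$. For small $\delta$, (10) shows that (11) applies to the maximizer over $\mathcal B$. Hence this maximizer has $Q=O(1)$. By (2) and (10), it lies in the range where (12) holds.

In this range,
$$
Q=U(\alpha)+\frac{q(\alpha)+\tau\theta^2/\alpha^2}{2n}+O(n^{-2}).
$$
We are therefore maximizing a small smooth perturbation of the strongly concave function $\theta\xi-\theta^2/2-U(\alpha)$. The gradient of the $n^{-1/2}$ term of (12) at $(\theta,\alpha)=(\xi,\alpha_0)$ is $n^{-1/2}(\rho\eta\xi,\,-\eta\xi^2/(2\alpha_0^2))$. Also, $2\alpha_0^4U''(\alpha_0)=1/\omega$. Second order perturbation of the maximum gives
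$$
2\{L+U(\alpha_0)-V_n^\circ\}=\xi^2\Big(1+\frac{\rho\eta}{\sqrt n}+\frac{\rho^2\eta^2}n\Big)+\frac{W(\xi)}n+\tilde O(n^{-3/2}),
$$
where
$$
W(x)=\frac{(\omega\eta^2-\rho^2)x^4}2+\frac{\rho(\rho-1)\zeta x^3}3-\tau(1+\rho)^2x^2-q(\alpha_0).
$$
Thus, up to a displacement $\tilde O(n^{-3/2})$ of the endpoints, the bulk rejects exactly when $\xi>\sqrt{t_+}$ or $\xi<-\sqrt{t_-}$, where
$$
t_\pm=t-\frac{\rho\eta t}{\sqrt n}-\frac{W(\pm\sqrt t)}n .
$$
This proves the first assertion.

The variable $\xi$ is exactly $\mathcal N(0,1)$ and is independent of $(\eta,\zeta)$. We integrate over $\xi$ on the event $|\eta|+|\zeta|\le L^c$, whose complement is negligible, and expand $\frac12\{R(t_+)+R(t_-)\}$ to second order. The terms containing $\zeta$ cancel. We have $\mathbb E\eta=-n^{-1/2}$, $\mathbb E\eta^2=2-1/n$ and $R''(t)=f(t)(1+t)/(2t)$. The moments of $\eta$ and $\zeta$ are bounded, so the truncation is harmless. Up to $\tilde O(n^{-3/2})$,
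$$
R_n^\circ-R=\frac{f}n\Big\{-\rho t+\Big(\omega-\frac{\rho^2}2\Big)t^2-\tau(1+\rho)^2t-q(\alpha_0)+\frac{\rho^2t(1+t)}2\Big\}=\frac{f\beta}n .
$$

*The case $\phi<1$.* For small $\delta$, (2) shows that bulk points satisfy $m\le n^{1/8}$ and $b^2\le\min(\epsilon_0,\frac18)L$. By (6) and Lemma 1,
$$
\Lambda\le mS(b)/\sqrt n\le n^{-1/4}|b|.
$$
Comparing a maximizer $(m,b)$ with $(m,0)$ gives $\Lambda\ge\tau b^2/2$. Hence $b=O(n^{-1/4})$ and $\Lambda=o(1)$, and then $m=O(1)$ by (2).

Since $k_\alpha(x)=\alpha(1-\alpha)x^2/2+O(\alpha|x|^3)$ for $|x|\le1$, formula (7) gives, in this range,
$$
\Lambda=mb\bar X+\tilde O(b^2n^{-1/2}+|b|^3).
$$
Using $\Lambda\ge\tau b^2/2$ again, we get $b=\tilde O(n^{-1/2})$. The maximum of $mb\bar X-\tau b^2/2$ over $b$ is $\sigma^2m^2\xi^2/(2n)$. Therefore
$$
V_n^\circ=c_n(\xi^2)+\tilde O(n^{-3/2}).
$$
The minimizers defining $c_n$ are bounded away from zero, so $c_n(t')-c_n(t'')\ge c(t''-t')/n$ for $0\le t'<t''=\tilde O(1)$. The assertion follows. ∎

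## 5 Phase transitions induced by the hyperparameters

In this section, we evaluate $\pi_n$. Let $z=\sqrt t$. By Theorem 1, for every $\epsilon>0$ and up to negligible events, $\pi_n$ lies between the probabilities of the two events
$$
\{|\xi|\le z\mp\epsilon\}\cap\{\text{some point outside }\mathcal B\text{ rejects}\}.\tag{13}
$$
A rejecting point outside $\mathcal B$ has $\ell(\alpha,b)\ge\Lambda\ge Q-C_1\ge\delta L-C_1$. When $\xi$ is bounded, (11) and (10) force
$$
|b|>L^{-c_1},\qquad \alpha=\tilde O(n^{-1/2}).\tag{14}
$$

We shall apply Lemma 2 to such points with $x=Q-C_1$. Assume (14) and $D\le C_DL$. If $\nu>0$, then (2) gives
$$
e^{-Q}D=\tilde O(n^{-\nu/2})\,e^{-\tau b^2/2}.\tag{15}
$$
If $\nu<0$, then $e^{-Q}\le Cm^{-|\nu|}e^{-\tau b^2/2}$. For $1\le s\le2$ we have $D=\tilde O(D^{|\nu|/s})$, and (8) gives $D^{1/s}/m\le Cn^{1/s-1}e^{(s-1)b^2/2}$. Hence
$$
e^{-Q}D=\tilde O\big(n^{-|\nu|(1-1/s)}\big)\,e^{-\{\tau-|\nu|(s-1)\}b^2/2}.\tag{16}
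$$
With $s=2$, this bound decays in $b$ exactly when $\nu+\tau>0$. This is the source of the transition at $\phi=1-\sigma^{-2}$.

### 5.1 Asymptotic form of $\pi_n$ when $\phi>1-\sigma^{-2}$

Let $N$ be a standard normal variable, and define
$$
\varepsilon_n=n^{-|\nu|/2}L^{-\tau/2}(\log L)^{-(\phi+\tau)/2},\qquad
I(z)=\frac1{2\pi|\nu|^{\tau/2}}\int_{-z}^z\mathbb E|N+x|^{\nu+\tau-1}dx .
$$
The integral is finite because $\nu+\tau>0$.

**Theorem 2.** If $\phi>1-\sigma^{-2}$ and $\phi\ne1$, then
$$
\pi_n(t)=K(t)\,\varepsilon_n\,(1+o(1)),\qquad K(t)=e^{c_\infty-C_0}I(\sqrt t)>0 .
$$

*Proof.* We use (15), or (16) with $s=2$, in Lemma 2. For a sufficiently large constant $c_2>1$, the points with $b^2>c_2\log L$ contribute $o(\varepsilon_n)$ to (13). It remains to treat
$$
\mathcal I=\{b:L^{-c_1}\le|b|\le\sqrt{c_2\log L}\}.
$$

*Reduction to a level crossing.* Let $b\in\mathcal I$ and $a=\tilde O(n^{-1/2})$. Put $A=a\sqrt{nv(b)}$ and $Z_n(b)=S(b)/\sqrt{v(b)}$. On $\Omega_n$, both are $\tilde O(1)$, and $\max_i|u(X_i)|\le n^{-1/2+o(1)}$. Lemma 1 gives, uniformly,
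$$
\ell(a,b)=AZ_n(b)-A^2/2+o(1),\qquad m(a,b)=na(1+o(1)).
$$
At a rejecting point outside $\mathcal B$ we have $\ell\ge\delta L/2$, so $L^{-c}\le A\le L^c$ for some $c>1$. For such $A$ and for $m=na(1+o(1))$, formula (4) gives
$$
Q(m,b)=\frac{|\nu|L}2+C_0-\nu\log A+\frac\nu2\log v(b)+\frac{\tau b^2}2+o(1).
$$
The function
$$
Z\mapsto\sup_{L^{-c}\le A\le L^c}\{AZ-A^2/2+\nu\log A\}
$$
is increasing. When $Z\asymp\sqrt L$, it equals $Z^2/2+\nu\log Z+o(1)$, which is its objective at $A=Z$ up to $o(1)$.

Define $H_h(b)>0$ by
$$
H_h(b)^2=|\nu|L-\nu\log(|\nu|L)+\nu\log v(b)+\tau b^2+2h,\tag{17}
$$
and let $h_*=C_0-c_\infty$. The first inequality in (6) shows that rejection at $b$ outside $\mathcal B$ implies $Z_n(b)>H_{h_*-\epsilon}(b)$. Conversely, suppose $Z_n(b)>H_{h_*+\epsilon}(b)$ and take $A=H_{h_*+\epsilon}(b)$. By the second inequality in (6), the point $(m(a,b),b)$ rejects. It lies outside $\mathcal B$ because $\delta<|\nu|/2$.

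*Gaussian approximation.* Let $\Phi$ be the normal distribution function, $F_n$ the empirical one, and $G_n=\sqrt n(F_n-\Phi)$. By the theorem of Komlós, Major and Tusnády [13], the sample can be coupled with a Brownian bridge $\mathbb B$ so that $\sup_x|G_n(x)-\mathbb B(\Phi(x))|=O(L/\sqrt n)$ outside a negligible event. Integration by parts gives
$$
S(b)=-b\int G_n(x)r_b(x)\,dx,\qquad \xi=-\int G_n(x)\,dx .
$$
Replace $G_n$ by $\mathbb B\circ\Phi$ in these integrals. On $[-M,M]$ we have $r_b\le n^{o(1)}$, so the error is at most $n^{-1/2+o(1)}$. For $|x|>M$ we have $|G_n(x)|=\sqrt n\,\Phi(-|x|)$ on $\Omega_n$, and $\mathbb E|\mathbb B(\Phi(x))|\le\Phi(-|x|)^{1/2}$. Since $M/\sqrt L$ is large, Markov's inequality makes these tails $O(1/n)$ outside a negligible event, uniformly on $\mathcal I$.

The resulting Gaussian version of $S$ has covariance $e^{bb'}-1$ and derivative at zero equal to the Gaussian version of $\xi$. Thus $(\xi,Z_n)$ is uniformly within $n^{-1/3}$ of a pair $(N_1,Z)$, where
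$$
Z(b)=v(b)^{-1/2}\sum_{k\ge1}\frac{b^kN_k}{\sqrt{k!}},\qquad N_k\text{ i.i.d. }\mathcal N(0,1).
$$
This error is absorbed by $\epsilon$. Lemma 3 in the appendix states that
$$
\mathbb P\big(|N_1|\le z,\ Z(b)>H_h(b)\text{ for some }b\in\mathcal I\big)=e^{-h}I(z)\,\varepsilon_n\,(1+o(1)).
$$
Letting $\epsilon\to0$ in (13) completes the proof. ∎

The logarithmic factors have a simple origin. A cluster at a fixed location that is strong enough to pay its penalty typically moves $\xi$ far into the rejection region, so it causes no *additional* rejection. It leaves $\xi$ bounded only when $b^2$ reaches about $\log\log n$.

### 5.2 Asymptotic form of $\pi_n$ when $\phi\le1-\sigma^{-2}$

**Theorem 3.** If $0<\phi\le1-\sigma^{-2}$, then $\pi_n(t)=n^{-\kappa+o(1)}$, where $\kappa=\dfrac{1-\phi}{1+\sigma^2(1-\phi)}$.

*Proof.* Let $s=1+\tau/|\nu|\in(1,2]$. Then
$$
\kappa=|\nu|(1-1/s)=|\nu|(1-1/s)^2+\tau/s^2 .
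$$
The upper bound follows from (13), (16) and Lemma 2.

For the lower bound, take $b=\sqrt{2L}/s$ and $a_*=n^{-1+(1-1/s)^2}$. Put $\psi(u)=(1+u)\log(1+u)-u$, so that $\mathbb E_w\ell=n\mathbb E\psi(u)$. By (8),
$$
c\,n\mathbb P(u\ge1)\le\mathbb E_w\ell\le Cn\mathbb E|u|^s\le C(a/a_*)^s .
$$
If $a=a_*n^{\epsilon'}$ with $\epsilon'>0$ small, then $u\ge1$ for $X\ge\sqrt{2L}(1-s\epsilon'/2)+o(1)$. The left side is then at least a positive power of $n$. By continuity, for any $\epsilon>0$ we can choose $a=a_*n^{o(1)}$ with $\mathbb E_w\ell=(\kappa+\epsilon)L$.

We next bound the variance. For any $\epsilon'>0$ and large $n$,
$$
(1+u)\log^2(1+u)\le C\epsilon'L\,\psi(u)+Cn^{-\epsilon'(s-1)/2}|u|^s ,
$$
as is seen by separating $u\le n^{\epsilon'}$ from $u>n^{\epsilon'}$. Since $n\mathbb E|u|^s\le n^{o(1)}$, we get $\operatorname{Var}_w\ell=o(L^2)$. Hence $\ell(a,b)/L\to\kappa+\epsilon$ in $\mathbb P_w$-probability.

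Moreover, $\mathbb E_wm(a,b)=na$, so $m(a,b)\le naL$ with $\mathbb P_w$-probability tending to one. On that event, (2) gives $Q(m(a,b),b)\le(\kappa+o(1))L$. By (6), the test rejects with $\mathbb P_w$-probability tending to one.

Finally, $\sqrt n\,ab\to0$ because $(1-1/s)^2\le1/4$. Thus $\xi$ is asymptotically standard normal under $\mathbb P_w$. The event
$$
\mathcal A=\{V_n<c_n(t),\ |\xi|\le z/2,\ \ell(a,b)\le(\kappa+2\epsilon)L\}
$$
therefore has $\mathbb P_w(\mathcal A)\ge c>0$. It follows that
$$
\mathbb P(\mathcal A)=\mathbb E_w[e^{-\ell}1_{\mathcal A}]\ge cn^{-\kappa-2\epsilon}.
$$
By Theorem 1, the bulk does not reject on $\mathcal A\cap\Omega_n$. This proves the lower bound. ∎

The cluster used in this proof has about $n^{(1-1/s)^2}$ points at height $\sqrt{2\log n}/s$. It lies exactly on the sparse part of the detection boundary of [11, 12].

### 5.3 Phase diagram of the level

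**Theorem 4.** Fix $t>0$. As $n\to\infty$,
$$
R_n(t)-R(t)=\begin{cases}
n^{-\kappa+o(1)},\quad \kappa=\dfrac{1-\phi}{1+\sigma^2(1-\phi)}&(0<\phi\le1-\sigma^{-2}),\\[2mm]
K(t)\,\varepsilon_n(1+o(1))&(1-\sigma^{-2}<\phi<3,\ \phi\ne1),\\[1mm]
f(t)\beta(t)/n+o(1/n)&(\phi\ge3).
\end{cases}
$$
For $\phi>1$, the corrected test satisfies $R_n(t+\beta(t)/n)=R(t)+o(1/n)$ if and only if $\phi\ge3$. For $1<\phi<3$, no change of $t$ by $O(1/n)$ affects the leading error.

*Proof.* Insert Theorems 1–3 into (9). For $\phi<1$, the exponent of $\pi_n$ is smaller than $1/2$, so $\pi_n$ dominates the error in Theorem 1. For $\phi>1$, we have $n\varepsilon_n\to\infty$ if $\phi<3$ and $n\varepsilon_n\to0$ if $\phi\ge3$. The last two assertions follow from local uniformity in $t$. ∎

For $\phi\ge3$ we have $\omega>0$ and $q(\alpha_0)>0$, so $\beta$ has exactly one positive zero. At every other level, the uncorrected error is of exact order $1/n$.

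## 6 Comparison with a numerical experiment

In this section, we compare Theorem 4 with Table 1 of [7], which reports rejection rates for $\phi=20$ from 5000 samples. For this hyperparameter,
$$
\beta(t)\approx0.0547\,t^2-0.500\,t-39.24-\sigma^{-2}(4.11\,t+2.03).
$$
The value of $\sigma$ is not reported in [7]. The table below therefore shows $R(t)+f(t)\beta(t)/n$ without the $\sigma^{-2}$ term, with the rates of [7] in parentheses. All entries are percentages.

| $n$ | nominal 10 | nominal 5 | nominal 1 |
|---|---|---|---|
| 100 | 7.48 (7.5) | 3.80 (3.6) | 0.77 (0.8) |
| 200 | 8.74 (8.5) | 4.40 (4.3) | 0.89 (0.8) |
| 400 | 9.37 (9.0) | 4.70 (4.4) | 0.94 (0.8) |
| 800 | 9.68 (9.9) | 4.85 (5.1) | 0.97 (1.1) |

The Monte Carlo standard errors of the three columns are about 0.42, 0.31 and 0.14, and every entry agrees within about one standard error. The omitted term would multiply the predicted deficits by $1+0.33\sigma^{-2}$, $1+0.44\sigma^{-2}$ and $1+0.73\sigma^{-2}$, respectively.

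The deficit seen in [7] is thus consistent with a systematic effect. For large $\phi$, the threshold on the $\chi^2$ scale is too high by about $2\phi/n$.

## 7 Conclusion

We determined the accuracy of the VB test for every $\phi\ne1$. Besides the known transition of the free energy at $\phi=1$, the level has transitions at $\phi=3$ and, when $\sigma>1$, at $\phi=1-\sigma^{-2}$. A hyperparameter below 3 makes the test asymptotically liberal at a rate slower than $1/n$. A large one makes it conservative by an amount proportional to $\phi/n$. For $\phi\ge3$, replacing $t$ by $t+\beta(t)/n$ gives error $o(1/n)$.

Our results concern the global minimum of the variational free energy, which an iterative algorithm need not find. In the phase $\phi\le1-\sigma^{-2}$ we obtained the exponent of the error but not its constant. That constant and the rate at $\phi=1$ remain open.

## Appendix: Proofs of the lemmas

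**Proof of Lemma 1.** The bound on the maximum follows from the normal tail, and we may truncate the observations at $M$. Hoeffding's inequality gives the rest of item 1.

Choose $\epsilon_0$ so small that, for $|x|\le M$ and $b^2\le\epsilon_0L$, the functions $\partial_b^jr_b$ $(j\le2)$ and $(r_b-1)^2$ are $O(n^{1/8})$, and truncation changes their means by $O(1/n)$. The variance of $\partial_b^jr_b(X)$ is $\tilde O(e^{b^2})$. We apply Bernstein's inequality to these functions, and Hoeffding's to $(r_b-1)^2$, on a grid of polynomially small mesh. All of them are Lipschitz in $b$ with constant $n^{O(1)}$, so item 2 follows.

For item 3, note that $\mathbb Ee^{\ell/2}=(1-D/(2n))^n\le e^{-D/2}$. Hence $\mathbb P(\ell\ge-L-1)\le e^{(L+1-D)/2}$ at each parameter. When $\max_i|X_i|\le M$, the function $\ell$ is Lipschitz on $[0,1]\times[-2M,2M]$ with constant $n^{O(1)}$. A union bound over a polynomial net of $\{D>C_DL\}$ proves the claim for large $C_D$. ∎

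**Proof of Lemma 2.** We bound moments of a root of the likelihood ratio, in the manner of Ibragimov and Has'minskii [14].

On $\Omega_n$, the inequality $\ell\ge1$ requires $D\le C_DL$, $a\ge n^{-C}$ and $n^{-2}\le|b|\le2M$. In the coordinates $(\log a,\log|b|)$, these ranges form two rectangles with sides $O(L)$. In these coordinates, the score of one observation is
$$
\Delta=\Big(\frac u{1+u},\ \frac{b(X-b)\,ar_b}{1+u}\Big).
$$
Put $D^+=D+n^{-\phi-3}$. We claim that
$$
n\mathbb E_w|\Delta|^k=\tilde O(D^+),\qquad k=2,4.\tag{18}
$$

Since $a\le1/2$, we have $|\Delta_1|\le1$ and $\mathbb E_w\Delta_1^2=\mathbb E\{u^2/(1+u)\}\le CD/n$. Since $ar_b\le1+u$,
$$
\mathbb E_w\Delta_2^k\le b^k\,\mathbb E\Big[(X-b)^k\frac{(ar_b)^2}{1+u}\Big].
$$
The part with $|X-b|>M$ is at most $b^k\mathbb E[N^k;|N|>M]=O(n^{-\phi-4})$. Because $ar_b=u+a$, the remaining part is $\tilde O(b^2)(D/n+a^2)$, which is $\tilde O(D/n)$ by (8). This proves (18).

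By the Cauchy–Schwarz inequality, $|\nabla D|^2\le Dn\mathbb E_w|\Delta|^2$. Thus $\log D^+$ is Lipschitz with constant $\tilde O(1)$. We cut the rectangles into $\tilde O(1)$ cells, with sides comparable to a fixed negative power of $L$, on each of which $D^+$ varies by at most a factor of two.

Let $Y=e^{\ell/4}-1$. Then $\mathbb EY^4\le\mathbb E(e^{\ell/2}-1)^2\le D$. The scores are independent and centered under $\mathbb P_w$, so (18) gives
$$
\mathbb E|\nabla Y|^4=4^{-4}\mathbb E_w|\nabla\ell|^4=\tilde O\big(D^++(D^+)^2\big).
$$
Morrey's inequality in two dimensions bounds $\sup Y^4$ on a cell by $\tilde O(1)\int(Y^4+|\nabla Y|^4)$. On a cell that meets $\{D\le C_DL\}$, it follows that $\mathbb E\sup Y^4=\tilde O(\inf D^+)$.

Finally, $\ell\ge x\ge1$ implies $Y^4\ge ce^x$. We apply Markov's inequality on each cell, with the infimum of $x$ over its intersection with $\mathcal S\cap\{D\le C_DL\}$, and sum over the cells. ∎

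**Lemma 3.** Suppose $\nu\ne0$, $\nu+\tau>0$ and $c_2>1$. For fixed $h\in\mathbb R$ and $z>0$, in the notation of Section 5.1,
$$
\mathbb P\big(|N_1|\le z,\ Z(b)>H_h(b)\text{ for some }b\in\mathcal I\big)=e^{-h}I(z)\,\varepsilon_n\,(1+o(1)).
$$

**Proof of Lemma 3.** Write $H=H_h$, so that $H^2=|\nu|L+O(\log L)$ on $\mathcal I$. Let $\gamma$ be the standard normal density, and put $\lambda(b)=b/\sqrt{v(b)}$ and $\theta(b)=\lambda(b)H(b)$.

We have $Z=\lambda N_1+\sqrt{1-\lambda^2}\,\tilde Z$, where
$$
\tilde Z(b)=(v(b)-b^2)^{-1/2}\sum_{k\ge2}\frac{b^kN_k}{\sqrt{k!}}
$$
has unit variance and is independent of $N_1$. This process is smooth, including at $b=0$. As $|b|,|b'|\to\infty$, its correlation is $e^{-(b-b')^2/2}+o(1)$, and the same holds after differentiation. In particular, $\operatorname{Var}\tilde Z'(b)$ is bounded and tends to one.

Given $N_1=x$ with $|x|\le z$, the event is that $\tilde Z$ exceeds $\tilde H=(H-\lambda x)/\sqrt{1-\lambda^2}$ somewhere on $\mathcal I$. We use the identity
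$$
x^2+\tilde H^2=H^2+\frac{(x-\theta)^2}{1-\lambda^2}.\tag{19}
$$

*Upper bound.* By Rice's formula [15], the expected number of upcrossings, multiplied by $\gamma(x)$, is
$$
\int_{\mathcal I}\gamma(x)\gamma(\tilde H)\,\mathbb E(\tilde Z'-\tilde H')_+\,db.\tag{20}
$$
On $\mathcal I$ we have $\tilde H'=\tilde O(1)$ and $e^{-H^2/2}=\tilde O(n^{-|\nu|/2})$. By (19), the part with $|\theta|>\log L$ carries an additional factor $e^{-(\log L)^2/4}$, so it is $o(\varepsilon_n)$.

On the remaining part, $b^2\ge(1-o(1))\log L$ and $\lambda=O(\log L/\sqrt L)$. Direct differentiation gives $\tilde H',\tilde H''=o(1)$. Thus the integrand of (20) is
$$
\frac{1+o(1)}{2\pi}\,e^{-H^2/2}\gamma(x-\theta).
$$
On the same part,
$$
e^{-H^2/2}\sim e^{-h}n^{-|\nu|/2}(|\nu|L)^{\nu/2}e^{-(\nu+\tau)b^2/2},\qquad
e^{-b^2}\sim\frac{\theta^2}{|\nu|Lb^2},\qquad \Big|\frac{d\theta}{db}\Big|\sim|b\theta| .
$$
Changing the variable to $\theta$ turns (20) into
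$$
(1+o(1))\,\frac{e^{-h}n^{-|\nu|/2}}{2\pi(|\nu|L)^{\tau/2}}\int|b|^{-(\phi+\tau)}|\theta|^{\nu+\tau-1}\gamma(x-\theta)\,d\theta+o(\varepsilon_n).
$$
Because $c_2>1$, the range of $\theta$ exhausts $\mathbb R\setminus\{0\}$, and $b^2/\log L\to1$ for each fixed $\theta\neq0$. Dominated convergence and integration over $|x|\le z$ give $e^{-h}I(z)\varepsilon_n(1+o(1))$.

An exceedance without an upcrossing requires an exceedance at an endpoint of $\mathcal I$. By (19), this has probability $o(\varepsilon_n)$. At the inner endpoints the reason is that $|\theta|>\log L$, and at the outer ones that $c_2>1$.

*Lower bound.* Fix $T>1$ and restrict to $\mathcal J=\{b:T^{-1}\le|\theta(b)|\le T\}$. This set consists of two intervals of length $o(1)$, one near each of $\pm\sqrt{\log L}$.

For $b\in\mathcal J$, let $\mathcal E_b$ be the event that $(\tilde Z-\tilde H)''<0$ on the interval containing $b$ and $\tilde Z<\tilde H$ on the other interval. At most one upcrossing $b$ can satisfy $\mathcal E_b$. Rice's formula with weights [15, Theorem 6.4] therefore bounds the conditional exceedance probability from below by
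$$
\int_{\mathcal J}\gamma(\tilde H(b))\,\mathbb E\big[(\tilde Z'(b)-\tilde H'(b))_+1_{\mathcal E_b}\,\big|\,\tilde Z(b)=\tilde H(b)\big]\,db .
$$
The event $\mathcal E_b$ is open in $C^2$, so its indicator is an increasing limit of continuous weights, as that formula requires.

Under the conditioning, $\tilde Z$ equals $\tilde H(b)\operatorname{Corr}(\tilde Z(\cdot),\tilde Z(b))$ plus a centered Gaussian process. The derivatives of this process up to order three have bounded variances, so its $C^2(\mathcal J)$ norm is bounded in probability. The second derivative of the correlation tends to $-1$ on the interval containing $b$, and the correlation tends to zero on the other interval. Since $\tilde H\sim\sqrt{|\nu|L}\to\infty$, the conditional probability of $\mathcal E_b$ tends to one, uniformly in $b$ and $x$.

The indicator can therefore be removed at the cost of a factor $1+o(1)$. Repeating the calculation of (20) on $\mathcal J$ and letting $T\to\infty$ gives the matching lower bound. ∎
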